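# A Label-Free Framework for Oracle Hyperparameter Tuning in Network Clustering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering algorithms are hard to tune because their accuracy is defined through labels that are not observed. We show that in low-rank network models the accuracy of an arbitrary algorithm can be measured from one unlabeled graph. Our procedure holds out a few random paths and trees, which leaves the law of the graph unchanged up to a vanishing total variation error. It then estimates the true loss of each candidate, up to a common constant. The selected clustering is asymptotically as good as that of an oracle who runs every candidate on the whole graph and compares the outputs with the true labels. This holds from bounded to linear average degree, without assortativity, with an unknown number of communities, and when no candidate is consistent. For $T$ candidates and $n$ nodes the regret is $O(\sqrt{\log T}/n^{1/4})$, which we prove is minimax optimal among hold-out schemes that nearly preserve the law of the graph. We also determine exactly which continuous scores of the confusion matrix can be estimated without labels. Mutual information can be, while the misclassification rate in general cannot.

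## 1 Introduction

Most community detection algorithms depend on hyperparameters, such as a Lagrange multiplier, a regularization level, a number of clusters or a random initialization. In a simulation one chooses them by plotting accuracy against the hyperparameter. On real data this plot is unavailable, and one optimizes a surrogate.

Fan, Yue, Sarkar and Wang (2019) proposed the trace criterion as a common surrogate for such problems. Their methods, MATR and MATR-CV, return a consistent answer when the average degree is at least of order $\log n$ and some candidate is already nearly correct. At bounded degree, however, every algorithm mislabels a positive fraction of the nodes. Tuning then means comparing imperfect clusterings, and a surrogate need not order them correctly.

We ask whether the accuracy plot itself can be drawn without labels. There are two difficulties. First, the labels cannot be estimated consistently, and the model parameters and the number of communities may not be estimable either. Second, splitting off a fraction of the nodes or edges changes the input distribution, and an arbitrary algorithm may behave quite differently on the new input. We resolve both. Our contributions are as follows.

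1. For the **Frobenius loss** between normalized clustering matrices:

   (a) We give a splitting scheme whose training graph is indistinguishable from an unsplit graph (Theorem 1).

   (b) We prove an oracle inequality with leading constant one for arbitrary algorithms, in blockmodels with or without mixed membership and degree correction (Theorem 2). Consequently the Bayes risk can be attained without knowing the parameters (Corollary 3).

   (c) We prove a matching lower bound in $n$ and $T$ (Theorem 4).

2. For **other scores** in the stochastic blockmodel:

   (a) We characterize the continuous scores that can be estimated without labels (Theorem 5). This gives oracle tuning for normalized mutual information (NMI) and variation of information. For communities of equal size it gives the whole confusion matrix (Corollary 6).

   (b) With unknown community sizes, oracle tuning for the misclassification rate is impossible (Proposition 7).

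### 1.1 Related Work

**Tuning and cross-validation in network models:** Network cross-validation has been based on node splitting (Chen and Lei, 2018; Fan et al., 2019), edge splitting (Li et al., 2020; Yang et al., 2025) and subsampling (Chakrabarty et al., 2025). Its guarantees concern selection of the true model at diverging degree. Ancell et al. (2025) split a single network to obtain confidence intervals for the connectivity between *estimated* communities. Meilă (2018) certifies that a clustering is close to the optimizer of an objective. Hopkins and Steurer (2017) and Ding et al. (2025) use held-out edges to detect correlation with the planted labels in symmetric models. Abbe and Sandon (2015) give parameter-free algorithms that reach the exact recovery threshold and have the optimal accuracy scaling at large constant degree. We know of no earlier method that estimates the true loss of an arbitrary algorithm in a general blockmodel at bounded degree.

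**Risk estimation and moment methods:** The error of a classifier can be estimated without labels when several conditionally independent views of each item are available (Dawid and Skene, 1979; Steinhardt and Liang, 2016). In our setting the branches of a held-out tree supply such views. Counts of these trees were used by Bickel, Chen and Levina (2011) to estimate blockmodel parameters under an identifiability condition, which we do not need. Estimating a risk through a polynomial in an unknown matrix is an idea of Kong and Valiant (2018) for linear regression. Our polynomial is a regularized form of the classical Christoffel bound on an atom of a measure (Akhiezer, 1965). The $\sqrt n$ scale in Theorem 1 parallels sample amplification (Axelrod et al., 2020), and Corollary 3(a) uses the universal search of Levin (1973).

Section 2 gives the setup. Section 3 treats the Frobenius loss, Section 4 treats other scores, and Section 5 discusses limitations. Complete proofs are in the Appendix.

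## 2 Preliminaries and Notations

### 2.1 Notations

We write $\langle A,B\rangle=\operatorname{trace}(A^TB)$, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $d_{TV}$ for total variation distance. A graph is identified with its adjacency matrix and with its edge set. The normalized clustering matrix of a membership matrix $Z$ is the orthogonal projection onto its column space. Unless stated otherwise, the constants $C,c>0$ depend only on the parameters $\kappa,R,K$ below and may change from line to line.

### 2.2 Problem setup and motivation

**Network model:** Let $P\in[0,1]^{n\times n}$ be symmetric and deterministic. The graph $A$ has no loops, and its entries $A_{ij}\sim\text{Bernoulli}(P_{ij})$, $i<j$, are independent. Put
$$d=\frac1n\sum_{i,j}P_{ij},\qquad M=P/d,\qquad r=\operatorname{rank}(P),$$
and let $X_0$ be the projection onto the column space of $P$. We use two assumptions, with constants $\kappa\ge2$, $\sigma>0$ and a known integer $R$.

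**(A1)** $d\ge1/\kappa$, and for all $i,j$ we have $P_{ij}\le1-1/\kappa$, $M_{ij}\le\kappa/n$ and $\sum_lM_{il}\ge1/\kappa$.

**(A2)** $r\le R$, and the nonzero eigenvalues $\lambda_1,\dots,\lambda_r$ of $M$ satisfy $|\lambda_j|\ge\sigma$.

**Blockmodels:** In the stochastic blockmodel (SBM), $P=Z_0BZ_0^T$ for a binary membership matrix $Z_0$. We take $B$ nonsingular, so $r$ is the number of communities and $X_0=Z_0(Z_0^TZ_0)^{-1}Z_0^T$. Both assumptions hold if the community proportions are bounded below and $B=\rho B_0$, where $B_0\in[0,1]^{r\times r}$ is fixed and nonsingular, and $n\rho$ and $1-\rho$ are bounded below.

The same is true in the mixed membership model $P=\Theta B\Theta^T$ when the eigenvalues of $\Theta^T\Theta/n$ are bounded below. It remains true with degree corrections bounded away from $0$ and $\infty$. No relation between $d$ and $\sigma$ is assumed, so eigenvalues may be negative or far below the Kesten–Stigum threshold.

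**Candidates and loss:** We are given algorithms $\mathscr A_1,\dots,\mathscr A_T$, one for each hyperparameter value. Each maps a graph to a hard or soft membership matrix with at most $K$ columns. They are otherwise arbitrary. They may use random seeds or side information independent of $A$, on which we condition. The loss of an output with normalized clustering matrix $X$ is
$$L(X)=\|X-X_0\|_F^2,$$
as in Fan et al. (2019). The *oracle loss* $L^*$ is the smallest loss among $\mathscr A_1(A),\dots,\mathscr A_T(A)$.

**Polynomial trace criterion:** Let $X$ have rank $k$ and put $u(X)=\langle I-X_0,X\rangle$. Then
$$L(X)=r-k+2u(X).\tag{1}$$
The population trace criterion $\langle M,X\rangle$ weights each eigenvector of $M$ by its eigenvalue, whereas the loss weights them equally. Higher powers of $M$ remove this discrepancy. If $q$ is a polynomial with $q(0)=1$, then $q(M)=(I-X_0)+X_0q(M)$, and so
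$$\langle q(M)^2,X\rangle=u(X)+\langle(X_0q(M))^2,X\rangle\ge u(X).\tag{2}$$
Equality holds for $q^*(x)=\prod_{j\le r}(1-x/\lambda_j)$. Hence $u(X)$ is determined by the traces $\langle M^\ell,X\rangle$, $0\le\ell\le2R$. These are sums over paths, which suggests holding out paths.

## 3 Hyperparameter tuning under the Frobenius loss

### 3.1 Splitting without changing the model

A *spider* with legs $(\ell_1,\dots,\ell_j)$ is a tree made of $j$ paths of these lengths, which share only their first vertex, the *root*. The last vertex of a leg is its *foot*. Let $\mathcal F$ be the set of spiders with $1\le j\le2R$ and $1\le\ell_i\le2R$, and let $e_F$ be the number of edges of $F$. This section needs only paths ($j=1$); the other spiders are used in Section 4.

A *copy* of $F$ in $A$ is an injective map $\gamma:V(F)\to[n]$ that sends edges to edges. Let $N_F$ be the number of copies.

> **Algorithm 1: SpiderSplitting.**
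> **Input:** $A$, sample size $m$.
> 1. For each $F\in\mathcal F$, draw $m$ copies of $F$ in $A$, independently and uniformly.
> 2. Delete all edges of the drawn copies from $A$ to obtain $A'$.
>
> **Output:** the training graph $A'$ and the list $\Xi$ of copies.

For a function $f$ on maps $\gamma:V(F)\to[n]$, define
$$h_F(f)=\frac1n\sum_{\gamma:V(F)\to[n]}f(\gamma)\prod_{vw\in E(F)}M_{\gamma(v)\gamma(w)}.$$
We use two kinds of *test functions*.

**(T1)** $F$ is a path of length $\ell$, $X$ is a projection of rank at most $K$, and $f(\gamma)=nX_{\gamma(\text{root}),\gamma(\text{foot})}$. Then $h_F(f)=\langle M^\ell,X\rangle$.

**(T2)** $F$ has legs $(\ell_1,\dots,\ell_j)$, $y_1,\dots,y_j\in[0,1]^n$, and $f(\gamma)=\prod_iy_i(\gamma(\text{foot}_i))$. Then $h_F(f)=n^{-1}\sum_v\prod_i(M^{\ell_i}y_i)_v$.

Fix an integer $1\le b\le m$. Divide the $m$ drawn copies of $F$ into $b$ batches of size $\lfloor m/b\rfloor$, discarding the remainder. Let $\operatorname{med}_F(f)$ be a median of the batch means of $f$. With $\hat d$ the average degree of $A$, set
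$$\hat h_F(f)=\frac{N_F}{n\hat d^{\,e_F}}\operatorname{med}_F(f),\qquad\delta=\sqrt{b/m}.$$
If some $N_F$ is zero, we take $A'=A$ and set all estimates to zero.

**Theorem 1.** *Assume (A1).*

*(i) The laws of $A'$ and $A$ are within $Cm/\sqrt n$ in total variation.*

*(ii) Let $D$ test functions be chosen from $A'$ by an arbitrary rule. With probability at least $1-De^{-b/8}-Cm/\sqrt n$, all of them satisfy $|\hat h_F(f)-h_F(f)|\le C\delta$.*

Part (i) holds for each fixed $P$, and hence for each fixed labeling. So when $m=o(\sqrt n)$, the law of the loss of *every* algorithm is asymptotically unaffected by the split. The proof is in Appendix A.1.

### 3.2 The oracle inequality

We identify a polynomial of degree at most $R$ with its coefficient vector $(q_0,\dots,q_R)$.

> **Algorithm 2: Polynomial TRace cross-validation (PTR-CV).**
> **Input:** $A$, candidates $\mathscr A_1,\dots,\mathscr A_T$, integers $m\ge b$, ridge $\eta>0$.
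> 1. Obtain $(A',\Xi)$ from Algorithm 1.
> 2. For $t=1,\dots,T$:
>    - Compute $\hat Z_t=\mathscr A_t(A')$, its normalized clustering matrix $\hat X_t$, and $k_t=\operatorname{rank}(\hat X_t)$.
>    - Put $\hat h_0=k_t$. For $1\le\ell\le2R$, let $\hat h_\ell$ be the (T1) estimate of $\langle M^\ell,\hat X_t\rangle$. Form $\hat H_t=(\hat h_{i+j})_{0\le i,j\le R}$.
>    - Compute $\hat u_t=\min_{q_0=1}q^T(\hat H_t+\eta I)q=1/[(\hat H_t+\eta I)^{-1}]_{00}$. If $\hat H_t+\eta I$ is not positive definite, put $\hat u_t=k_t$.
>    - Put $l_t=2\hat u_t-k_t$.
>
> **Output:** $\hat Z_{\hat t}$, where $\hat t=\arg\min_tl_t$.

**Theorem 2.** *Assume (A1) and (A2). Put $\Gamma=(1+1/\sigma)^{2r}$ and $\epsilon=Te^{-b/8}+m/\sqrt n$. There is a constant $C_1$ such that, if $\eta\ge C_1\delta$, then with probability at least $1-C\epsilon$,*
$$L(\hat X_t)\le r+l_t\le L(\hat X_t)+3\Gamma\eta\quad\text{for all }t,\tag{3}$$
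*and hence $L(\hat X_{\hat t})\le\min_tL(\hat X_t)+3\Gamma\eta$. Moreover, for every $x$,*
$$\mathbb P\big(L(\hat X_{\hat t})\le x+3\Gamma\eta\big)\ge\mathbb P(L^*\le x)-C\epsilon,\qquad\mathbb EL(\hat X_{\hat t})\le\mathbb EL^*+3\Gamma\eta+C\epsilon.\tag{4}$$

Thus the observable curve $t\mapsto l_t$ is the true loss curve, up to a vertical shift and a vanishing error. The proof is in Appendix A.2.

**Remark.**

1. The *default choice* $m=\lceil n^{1/3}\rceil$, $b=\lceil8\log(nT)\rceil$, $\eta=\delta\sqrt{\log n}$ uses none of $\kappa,\sigma,r,d$. For polynomially many candidates it gives $\mathbb EL(\hat X_{\hat t})\le\mathbb EL^*+O(n^{-1/6}\log n)$.
2. Since $L(X)\ge|k-r|$, this choice also does model selection. If $L^*$ is bounded by a constant less than $1$ with high probability, then $k_{\hat t}=r$ with high probability.
3. The copies can be listed in polynomial time for fixed $R$. When $d$ is bounded, their expected number is $O(n)$.

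Because the candidates are arbitrary, the hyperparameter can be a guess of the model parameters, or even the text of a program.

**Corollary 3.** *(a) Fix a universal machine and $a,R,K$. There is one randomized polynomial-time algorithm $\mathscr U$ with the following property. Let $P$ satisfy (A1) and (A2). Let $\mathscr A$ be any randomized program of at most $a\log_2n$ bits, possibly depending on $P$, that outputs at most $K$ clusters within $n^a$ steps. Then the expected loss of $\mathscr U$ is at most that of $\mathscr A$ plus $O(n^{-1/6}\log n)$.*

*(b) Consider the SBM of Section 2.2 with $r\le R$ and labels drawn i.i.d. from a fixed positive vector $\pi$. One estimator, depending only on $R$ and $K$, has risk within $O(n^{-1/6}\log n)$ of the Bayes risk, over outputs with at most $K$ clusters, for known $(r,\pi,B)$.*

Part (a) covers any efficient algorithm that is given the true parameters to inverse polynomial precision. Part (b) makes no claim about running time. Neither part requires the parameters to be estimable. The proof is in Appendix A.3.

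### 3.3 Optimality of the rate

A *hold-out tuner* chooses a subgraph $A'\subseteq A$ by a randomized rule that sees only $A$. It then receives $\mathscr A_1(A'),\dots,\mathscr A_T(A')$ and selects $\hat t$ using all the information it has. Its *regret* is $L(\hat X_{\hat t})-\min_tL(\hat X_t)$. We call it *faithful* if the laws of $A'$ and $A$ are within $1/20$ in total variation for every $P$ satisfying (A1) and (A2).

**Theorem 4.** *Fix $\kappa,R,K\ge2$ and $\sigma\le1/2$. Let $n$ be large and $2\le T\le e^{\sqrt n}$.*

*(i) There is a faithful tuner whose regret is at most $C\Gamma\sqrt{\log T}/n^{1/4}$ with probability at least $0.9$, for all $P$ satisfying (A1) and (A2) and all candidates.*

*(ii) For every faithful tuner there are a two-community SBM satisfying (A1) and (A2), and $T$ candidates, for which its regret is at least $\sqrt{\log T}/(40n^{1/4})$ with probability at least $1/5$.*

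*Proof sketch.* For (i), use PTR-CV with $m$ a small multiple of $\sqrt n$. For (ii), a faithful tuner can delete only $O(\sqrt n)$ edges. In a subcritical graph, we let the candidates err on entire components of their input. Their errors are then visible only across deleted edges. The full proof is in Appendix A.4.

## 4 Hyperparameter tuning under other scores

In this section $A$ is an SBM and the candidates return hard clusterings. Let $\mathcal W$ be the set of nonnegative $R\times K$ matrices whose entries sum to one. The *confusion matrix* $W_t\in\mathcal W$ records the fraction of nodes in community $a$ and cluster $c$ of $\hat Z_t$. Unused indices give zero rows and columns. A *score* is a continuous function $\Psi:\mathcal W\to\mathbb R$.

For $W\in\mathcal W$ with rows $W_a$ and row sums $\pi_a$, define its *profile* $\nu_W$ as the probability measure that puts mass $\pi_a$ at the vector $W_a/\pi_a$, for each $a$ with $\pi_a>0$. The profile forgets the order of the rows and merges proportional rows. Its moments are
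$$\phi_{\mathbf c}(W)=\sum_{a:\pi_a>0}\pi_a\prod_{i=1}^j\frac{W_{ac_i}}{\pi_a},\qquad\mathbf c\in[K]^j,\quad1\le j\le2R.$$

To estimate them, let $\hat q$ attain $\hat u_t$ in Algorithm 2 (take $\hat q=1$ in the degenerate case), and write $p=1-\hat q=\sum_{\ell=1}^Rp_\ell x^\ell$. Let $f_{\mathbf c}$ be the (T2) function in which $y_i$ is column $c_i$ of $\hat Z_t$. Put
$$\hat\phi_{\mathbf c}=\sum_{\ell_1,\dots,\ell_j\in[R]}p_{\ell_1}\cdots p_{\ell_j}\,\hat h_{(\ell_1,\dots,\ell_j)}(f_{\mathbf c}).$$
Let $\hat W_t$ minimize $\max_{\mathbf c}|\phi_{\mathbf c}(W)-\hat\phi_{\mathbf c}|$ over the polynomially many $W\in\mathcal W$ with entries in $n^{-1}\mathbb Z$.

**Theorem 5.** *A score can be estimated without labels if and only if it is a function of the profile. More precisely:*

*(i) Suppose $\nu_W=\nu_{W'}$ implies $\Psi(W)=\Psi(W')$. There is a function $\omega$, depending only on $\Psi,\kappa,\sigma,R,K$, with $\omega(\eta)\to0$ as $\eta\to0$, such that under the conditions of Theorem 2 with $\eta\le1$,*
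$$\mathbb P\Big(\max_t|\Psi(\hat W_t)-\Psi(W_t)|\le\omega(\eta)\Big)\ge1-C\epsilon.$$

*(ii) Otherwise there are $\kappa,\sigma,c_0>0$ and, for each large $n$, a fixed clustering with the following property. Every estimator of its score from $A$ errs by at least $c_0$, with probability at least $1/3$, under some SBM satisfying (A1) and (A2).*

The proofs are in Appendices B.1 and B.2.

Let $\mathrm{MI}$ be the mutual information of $W$, and let $H_{\rm row}$ and $H_{\rm col}$ be its marginal entropies. The variation of information is $H_{\rm row}+H_{\rm col}-2\,\mathrm{MI}$, and we take $\mathrm{NMI}=\mathrm{MI}/\sqrt{H_{\rm row}H_{\rm col}}$, with $0/0=0$.

**Corollary 6.** *Assume (A1), (A2), $r\ge2$, $\eta\ge C_1\delta$, and $\eta,\epsilon\to0$.*

*(a) The mutual information of every candidate with the true labels can be estimated with error $o_P(1)$, uniformly in $t$. For each of mutual information, variation of information and NMI, there is a label-free selection whose expected score is within $o(1)$ of that of the oracle on the whole graph.*

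*(b) If $r$ is known and all community proportions tend to $1/r$, then every $W_t$ can be estimated with error $o_P(1)$, uniformly in $t$, up to the order of its rows. The conclusion of (a) then also holds for the misclassification rate.*

Here the misclassification rate is computed under the best one-to-one matching of clusters with communities. The assumption on sizes in (b) cannot simply be dropped, even for algorithms that use nothing but the graph.

**Proposition 7.** *Let $\mathscr A_1$ separate the largest connected component of the graph from the remaining nodes, and let $\mathscr A_2$ do the same with the second largest. There are $\kappa,\sigma$ such that the following holds for large $n$. For every rule that chooses between $\mathscr A_1(A)$ and $\mathscr A_2(A)$ using $A$, there is a three-community SBM satisfying (A1) and (A2) under which, with probability at least $1/3$, the chosen output has misclassification rate at least $0.02$ above the other.*

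Both statements are proved in Appendix B.3.

## 5 Discussion

In low-rank network models, a vanishing fraction of the edges can replace the ground truth for validation, provided the edges are held out as connected trees. What remains unobservable in general is how mass is divided among communities that a clustering treats identically. Theorem 5 shows that this is the only obstruction.

The results have limitations. The constants grow at least exponentially with $R$, and we have not studied numerical performance. The guarantees are additive, so they do not distinguish among candidates whose losses are all below the regret bound. Theorem 4 is a worst-case statement for tuners that run each candidate once, and faster rates may be possible for stable algorithms. Finally, identity (2) also applies to the low-rank Gram matrix of a mixture model, but we have not proved an analogue of Theorem 1 there.

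## Appendix

Appendix A proves the results of Section 3, and Appendix B those of Section 4.

## A Proofs of results in Section 3

### A.1 Proof of Theorem 1

We may assume that $n$ is large and $m\le\sqrt n$, since otherwise the claims are trivial for large $C$. Write $\tau_F=h_F(1)$. The row sums of $M$ lie in $[1/\kappa,\kappa]$, so summing out one leaf at a time gives
$$\kappa^{-e_F}\le\tau_F\le\kappa^{e_F}.$$

**Lemma 8.** *Let $I_{F,F'}$ be the number of pairs consisting of a copy of $F$ and a copy of $F'$ in $A$ that share a vertex. Then*
$$\mathbb EI_{F,F'}\le Cnd^{e_F+e_{F'}},\qquad\mathbb E\Big|\frac{N_F}{nd^{e_F}}-\tau_F\Big|\le\frac C{\sqrt n}.$$

*Proof.* The union of such a pair is connected and has $v\le e_F+e_{F'}+1$ vertices. There are at most $C$ overlap patterns, each with at most $n^v$ placements. By considering a spanning tree, each placement is present with probability at most $(\kappa d/n)^{v-1}$. Since $\kappa d\ge1$, the first bound follows.

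Vertex-disjoint copies are independent, so $\operatorname{Var}N_F\le\mathbb EI_{F,F}\le Cnd^{2e_F}$. Also, $\mathbb EN_F/(nd^{e_F})$ is the part of the sum $\tau_F$ that comes from injective maps. The other maps contribute at most $C/n$. This gives the second bound. ∎

For a matrix $M'$, let $h_F^\circ(f;M')$ be defined like $h_F(f)$, with $M'$ in place of $M$ and the sum restricted to injective maps.

**Lemma 9.** *Let $M'$ be symmetric with entries in $[0,\kappa^2/n]$ and $\|M'-M\|\le C/\sqrt n$. Then every test function satisfies*
$$|h_F^\circ(f;M')-h_F(f)|\le C/\sqrt n,\qquad|h_F(f)|\le C,\qquad h_F^\circ(f^2;M')\le C.$$

*Proof.* For either matrix, the weight of a map $\gamma$ is at most $\kappa^{2e_F}$ times its probability $n^{-(e_F+1)}$ under the uniform law. Under that law, $f^2$ has mean at most $K$. This gives the last two bounds. A uniform map is non-injective with probability at most $C/n$. By Cauchy–Schwarz, non-injective maps therefore contribute at most $C/\sqrt n$.

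It remains to compare the unrestricted sums. Telescoping gives $\|M'^\ell-M^\ell\|\le C/\sqrt n$ for $\ell\le2R$. For (T1) the difference is at most $K\|M'^\ell-M^\ell\|$. For (T2), the vectors $M'^{\ell_i}y_i$ and $M^{\ell_i}y_i$ have entries bounded by $C$, and their difference has Euclidean norm at most $C$. Telescoping the product and applying Cauchy–Schwarz bounds the difference by $C/\sqrt n$. ∎

**An ideal experiment.** For a graph $g$, put
$$M^g_{ij}=M_{ij}\frac{1-g_{ij}}{1-P_{ij}}\quad(i\ne j),\qquad M^g_{ii}=M_{ii}.$$
These entries lie in $[0,\kappa^2/n]$. The symmetric matrix $M^A-M$ has independent centered entries on and above the diagonal, bounded by $\kappa^2/n$. A matrix of this kind with entries bounded by $\beta$ has norm $O(\beta\sqrt n)$ with probability at least $1-4e^{-n}$ (Vershynin, 2018, Corollary 4.4.8). So for some constant $C_0$,
$$\mathbb P\big(\|M^A-M\|\le C_0/\sqrt n\big)\ge1-4e^{-n}.$$
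Call $g$ *regular* if $\|M^g-M\|\le2C_0/\sqrt n$. For regular $g$, Lemma 9 gives $h_F^\circ(1;M^g)=\tau_F+O(n^{-1/2})\ge\tau_F/2$.

Let $\mathbb P$ denote the actual law of $(A',\Xi)$. Define a second law $\mathbb Q$ as follows. The graph $A'$ has the law of $A$. Given a regular $A'=g$, the entries of $\Xi$ are independent, and each of the $m$ entries for $F$ equals the injective map $\gamma$ with probability
$$\frac{\prod_{vw\in E(F)}M^g_{\gamma(v)\gamma(w)}}{n\,h_F^\circ(1;M^g)}.\tag{5}$$
For other $g$, the entries are uniform injective maps. We claim that
$$d_{TV}(\mathbb P,\mathbb Q)\le Cm/\sqrt n,\tag{6}$$
which implies (i).

**Proof of (6).** Let $\mathcal G$ be the event that

- $\|M^A-M\|\le C_0/\sqrt n$;
- $N_F\ge nd^{e_F}\tau_F/2$ for all $F$;
- all drawn copies are pairwise vertex-disjoint.

By Lemma 8 and Markov's inequality, the second condition fails with probability at most $C/\sqrt n$. Given an $A$ satisfying it, the third fails with probability at most
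$$\sum_{F,F'}\frac{m^2I_{F,F'}}{N_FN_{F'}}\le Cm^2\sum_{F,F'}\frac{I_{F,F'}}{n^2d^{e_F+e_{F'}}}.$$
This has expectation at most $Cm^2/n$. Hence $\mathbb P(\mathcal G^c)\le Cm/\sqrt n$.

The matrices $M^{A'}$ and $M^A$ differ in at most $Cm$ entries, so $\|M^{A'}-M^A\|_F\le C\sqrt m/n$. Thus $A'$ is regular on $\mathcal G$.

Take an outcome $(g,\xi)$ in $\mathcal G$ of positive probability, and let $E(\xi)$ be its set of deleted edges. It arises only from $A=g\cup E(\xi)$. Therefore
$$\mathbb P(g,\xi)=\mathbb P(A=g)\prod_{ij\in E(\xi)}\frac{P_{ij}}{1-P_{ij}}\prod_FN_F^{-m},$$
where $N_F$ is counted in $g\cup E(\xi)$. For $ij\in E(\xi)$ we have $g_{ij}=0$, so $P_{ij}/(1-P_{ij})=dM^g_{ij}$. The copies are disjoint, so comparison with (5) gives the exact identity
$$\frac{\mathbb Q(g,\xi)}{\mathbb P(g,\xi)}=\prod_FU_F^m,\qquad U_F=\frac{N_F}{nd^{e_F}h_F^\circ(1;M^g)}.$$
Lemmas 8 and 9 give $\mathbb E_{\mathbb P}[|U_F-1|1_{\mathcal G}]\le C/\sqrt n$. Since $1-\prod_FU_F^m\le m\sum_F|U_F-1|$,
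$$d_{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb P}(1-\mathbb Q/\mathbb P)_+\le\mathbb P(\mathcal G^c)+Cm/\sqrt n.$$
This proves (6).

**Proof of (ii).** Work under $\mathbb Q$ and condition on a regular $A'=g$, which fixes the test functions. By (5) and Lemma 9, the $m$ values of $f$ are i.i.d., with mean $h_F(f)/\tau_F+O(n^{-1/2})$ and variance at most $C$.

By Chebyshev's inequality, a batch mean deviates from its expectation by more than $C\delta$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the batches do so with probability at most $e^{-b/8}$. Note that $n^{-1/2}\le1/m\le\delta\le1$. A union bound and (6) now show that
$$|\operatorname{med}_F(f)-h_F(f)/\tau_F|\le C\delta$$
for all $D$ functions, with $\mathbb P$-probability at least $1-De^{-b/8}-Cm/\sqrt n$.

By Lemma 8 and Markov's inequality, $|N_F/(nd^{e_F})-\tau_F|\le1/(2m)$ for all $F$, except with probability $Cm/\sqrt n$. For the single edge this says $|\hat d/d-1|\le1/(2m)$. Hence $|N_F/(n\hat d^{e_F})-\tau_F|\le C/m$. Multiplying the two estimates proves (ii). ∎

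### A.2 Proof of Theorem 2

Let $H_t=(\langle M^{i+j},\hat X_t\rangle)_{0\le i,j\le R}$, so that $q^TH_tq=\langle q(M)^2,\hat X_t\rangle\ge0$. Apply Theorem 1 to the $2RT$ test functions of Algorithm 2. If $C_1$ is large enough, then with probability at least $1-C\epsilon$ we have $\|\hat H_t-H_t\|\le\eta/2$ for all $t$. On this event
$$H_t+\tfrac12\eta I\preceq\hat H_t+\eta I\preceq H_t+\tfrac32\eta I.\tag{7}$$

The left inequality and (2) give $\hat u_t\ge u(\hat X_t)$. The absolute values of the coefficients of $q^*$ sum to at most $(1+1/\sigma)^r$, so $\|q^*\|^2\le\Gamma$. Evaluating the right inequality at $q^*$ gives
$$\hat u_t\le u(\hat X_t)+\tfrac32\Gamma\eta.\tag{8}$$
Together with (1), these prove (3).

The smallest loss among the candidates is a function of their input graph, with values in $[0,R+K]$. By Theorem 1(i), the laws of $\min_tL(\hat X_t)$ and $L^*$ are within $Cm/\sqrt n$ in total variation. This gives (4). ∎

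### A.3 Proof of Corollary 3

(a) Take as candidates all programs of at most $a\log_2n$ bits, so that $T\le2n^a$. Stop each after $n^a$ steps, and replace invalid outputs by a single cluster. Let $\mathscr U$ be PTR-CV with the default choice, and apply (4).

(b) Take as candidates the Bayes rules for all $(r',\pi',B')$ with $r'\le R$ and entries in $n^{-3}\mathbb Z$, with the loss defined through the labels. There are polynomially many. For one of these parameter values, the joint law of labels and graph is within $O(1/n)$ of the true law in total variation, by coupling each label and each edge. The loss is bounded, so under the true law this candidate has risk within $O(1/n)$ of the Bayes risk.

Outside an event of exponentially small probability, the labels give a matrix $P$ that satisfies (A1) and (A2) with fixed constants. Apply (4) with the default choice conditionally on the labels, and average. ∎

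### A.4 Proof of Theorem 4

For (i), use PTR-CV with $m=\lfloor c\sqrt n\rfloor$, $b=\lceil C\log T\rceil$ and $\eta=C_1\delta$, where $c$ is small and $C$ is large. Theorems 1 and 2 give the claim. If $b>m$, the asserted bound exceeds $R+K$ for a suitable constant, and the tuner may delete nothing and choose arbitrarily.

For (ii) we construct a random instance. Put $\Delta=\sqrt{\log T}/(20n^{1/4})\le1/20$.

**The graph.** For $z\in\{\pm1\}^n$ let $P_{ij}=1\{z_i=z_j\}/n$, and put $S=\sum_iz_i$. The number of pairs $i<j$ with $z_i=z_j$ is $N(z)=(n^2+S^2)/4-n/2$. Draw $z$ with probability proportional to $(1-1/n)^{-N(z)}$.

Relative to the uniform law, this prior has density at most $e^{S^2/(3n)}$. Under the uniform law, $\mathbb P(|S|=j)\le2e^{-j^2/(2n)}$. Hence $|S|\le n^{2/3}$ with probability $1-o(1)$. Call such $z$ *balanced*.

For balanced $z$, (A1) and (A2) hold. The graph is then a union of two subcritical Erdős–Rényi graphs, so all its components have $O(\log n)$ nodes with high probability.

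By the choice of prior, the joint probability of $(z,A)$ is proportional to
$$(n-1)^{-|A|}\,1\{z\text{ is constant on each component of }A\},$$
where $|A|$ is the number of edges. So, given $A$, the components carry independent uniform signs.

**The candidates.** Draw $t^*$ uniformly from $[T]$. Independently for each component $V$ of the input graph, draw i.i.d. signs $s_1,\dots,s_T$ with mean $1/2$. Then draw a sign $s_0$ with conditional mean $1/2+\Delta(s_{t^*}-1/2)$. Candidate $t$ gives node $i\in V$ the label $\hat z_t(i)=z_is_0s_t$. We have
$$\mathbb E[s_0s_t]=\tfrac14+\tfrac34\Delta\,1\{t=t^*\}.$$

The components of $A'$ have size $O(\log n)$ with high probability. Apply Hoeffding's inequality given $(z,A',t^*)$, with a union bound over $t$. With high probability, all the averages $n^{-1}\sum_iz_i\hat z_t(i)$ and $n^{-1}\sum_i\hat z_t(i)$ are within
$$O\Big(\sqrt{\log n\,\log(nT)/n}\Big)=o(\Delta)$$
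of their means. Also $|S|/n=o(\Delta)$. So the empirical correlation of $z$ and $\hat z_t$ is $\varrho_t=\mathbb E[s_0s_t]+o(\Delta)$, uniformly in $t$.

For two partitions into two parts, $L(\hat X_t)=2-2\varrho_t^2$. Therefore, with high probability,
$$L(\hat X_t)-L(\hat X_{t^*})\ge\tfrac34\Delta-o(\Delta)\ge\Delta/2\quad\text{for all }t\ne t^*.\tag{9}$$

**Few edges are deleted.** Fix a balanced $z$. Since $\operatorname{Var}|A|\le n/2$, the count $|A|$ is within $10\sqrt n$ of its mean except with probability $1/200$. By faithfulness, $|A'|$ is within $10\sqrt n$ of the same number except with probability $1/200+1/20$. Averaging over $z$, at most $20\sqrt n$ edges are deleted with probability at least $0.94-o(1)$.

**The tuner cannot find $t^*$.** Condition on $A$ and on the tuner's randomness, and suppose at most $20\sqrt n$ edges are deleted. The index $t^*$ is still uniform. Call a component of $A'$ *cut* if it contains an endpoint of a deleted edge. There are at most $40\sqrt n$ cut components, and every other component of $A'$ is a component of $A$.

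Write $z_V$ for the common sign on a component $V$. Reveal $(z_V,s_0,\dots,s_T)$ for each cut component and $(z_Vs_0,s_1,\dots,s_T)$ for each other component. These data determine all the outputs. On an uncut component, $z_V$ is uniform and independent of everything else. Its data are therefore independent of the rest, with a law that does not depend on $(t^*,\Delta)$.

Let $\mathbb P_0$ be the law of the data when $\Delta=0$, and let $\Lambda_t$ be the likelihood ratio of the law with $t^*=t$ against $\mathbb P_0$. It is a product over cut components of the factors
$$1+\frac{\Delta s_0(s_t-1/2)}{1+s_0/2}.$$
Under $\mathbb P_0$ these are independent, with mean one and second moment $1+\Delta^2\cdot\frac34\cdot\frac43=1+\Delta^2$. Hence $\mathbb E_0\Lambda_t^2\le e^{40\sqrt n\Delta^2}=T^{1/10}$. By Cauchy–Schwarz, applied twice, the conditional probability that $\hat t=t^*$ is
$$\frac1T\sum_t\mathbb E_0[\Lambda_t1\{\hat t=t\}]\le\frac{T^{1/20}}T\sum_t\sqrt{\mathbb P_0(\hat t=t)}\le T^{-9/20}<0.74.$$

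Combining this with (9), the probability that $z$ is balanced and the regret is at least $\Delta/2$ is at least $0.94\times0.26-o(1)>1/5$. The signs can be drawn in advance for every subset $V\subseteq[n]$. By averaging, we may fix a balanced $z$, the index $t^*$ and all the signs. This gives a single SBM and $T$ deterministic algorithms. ∎

## B Proofs of results in Section 4

### B.1 Proof of Theorem 5(i)

Apply Theorem 1 to the at most $CT$ test functions used in Algorithm 2 and in the estimates $\hat\phi_{\mathbf c}$. Each depends only on $A'$. We work on the resulting event, which has probability at least $1-C\epsilon$. For the rest of this proof, constants may also depend on $\sigma$. Fix $t$ and drop it from the notation.

**The fitted polynomial acts like $X_0$.** We have $X_0-p(M)=X_0\hat q(M)$. By (2), (7) and (8),
$$u(\hat X)+\langle(X_0-p(M))^2,\hat X\rangle+\tfrac12\eta\|\hat q\|^2\le\hat u\le u(\hat X)+\tfrac32\Gamma\eta.$$
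Since $\hat Z\hat Z^T\preceq n\hat X$, it follows that
$$\|\hat q\|^2\le3\Gamma,\qquad\frac1n\|X_0\hat Z-p(M)\hat Z\|_F^2\le\tfrac32\Gamma\eta.\tag{10}$$

**The moments are estimated.** If node $v$ lies in community $a$, then row $v$ of $X_0\hat Z$ is $W_a/\pi_a$. Thus
$$\phi_{\mathbf c}(W)=\frac1n\sum_v\prod_i(X_0\hat Z)_{vc_i}.$$
By (10), the coefficients of $p$ are bounded. So (T2) and Theorem 1 give
$$\Big|\hat\phi_{\mathbf c}-\frac1n\sum_v\prod_i(p(M)\hat Z)_{vc_i}\Big|\le C\delta.$$
The entries of $X_0\hat Z$ and $p(M)\hat Z$ are bounded by $C$. Telescoping the products and using Cauchy–Schwarz with (10) yields $|\hat\phi_{\mathbf c}-\phi_{\mathbf c}(W)|\le C\sqrt\eta$. The true $W$ is feasible in the definition of $\hat W$, so
$$\max_{\mathbf c}|\phi_{\mathbf c}(\hat W)-\phi_{\mathbf c}(W)|\le C\sqrt\eta.\tag{11}$$

**The moments determine the score.** Suppose $W,W'\in\mathcal W$ have the same moments $\phi_{\mathbf c}$. The signed measure $\nu_W-\nu_{W'}$ is supported on at most $2R$ points and annihilates all polynomials of degree at most $2R$. For each of these points, some product of at most $2R-1$ affine functions equals one there and vanishes at the others. Hence $\nu_W=\nu_{W'}$, and so $\Psi(W)=\Psi(W')$.

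Each $\phi_{\mathbf c}$ is continuous on $\mathcal W$, because its $a$th term is at most $\pi_a$. By compactness of $\mathcal W\times\mathcal W$, the supremum of $|\Psi(\hat W)-\Psi(W)|$ over all pairs satisfying (11) tends to zero with $\eta$. Take this supremum as $\omega(\eta)$. ∎

### B.2 Proof of Theorem 5(ii)

We first show that a group of nodes can be divided into communities almost invisibly, while $B$ stays nonsingular.

Divide the nodes deterministically into groups whose proportions tend to $w_j>0$. Assign to group $j$ a set of communities with weights $\pi_a>0$ that sum to $w_j$. Each node of group $j$ independently joins community $a$ with probability $\bar\pi_a=\pi_a/w_j$. For $\theta\in[0,1)$, set
$$B_{ab}=\frac2{nw_j}\Big(1-\theta+\theta\,\frac{1\{a=b\}}{\bar\pi_a}\Big)\tag{12}$$
if $a$ and $b$ both belong to group $j$, and $B_{ab}=0$ otherwise.

For $\theta>0$, the matrix $nB$ is fixed and positive definite. So (A1) and (A2) hold with fixed constants, with probability $1-o(1)$ over the labels. For $\theta=0$, the law of $A$ depends only on the groups.

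**Lemma 10.** *For a sufficiently small fixed $\theta>0$ and all large $n$, the law of $A$, averaged over the labels, is within $1/10$ in total variation of its law for $\theta=0$.*

*Proof.* This is a standard second moment calculation. The groups are independent, so it suffices to show that the $\chi^2$ divergence within one group tends to zero with $\theta$, uniformly in large $n$.

Put $\rho=2/(nw_j)\le1/2$ and $\psi_a=e_a/\sqrt{\bar\pi_a}-\sqrt{\bar\pi}$, where $e_a$ is a coordinate vector. Then $\sum_a\bar\pi_a\psi_a=0$ and $B_{ab}=\rho(1+\theta\langle\psi_a,\psi_b\rangle)$. For two independent labelings $(a_i)$ and $(a_i')$, the vectors $v_i=\psi_{a_i}\otimes\psi_{a_i'}$ are i.i.d., centered, and bounded in norm by a constant $\beta$. We have
$$1+\chi^2=\mathbb E\prod_{i<l}\Big(1+\frac{\rho\theta^2}{1-\rho}\langle v_i,v_l\rangle\Big)\le\mathbb E\exp\Big(\rho\theta^2\Big\|\sum_iv_i\Big\|^2\Big),$$
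since all the factors are nonnegative.

Let $G$ be a standard Gaussian vector of the same dimension as $v_i$, which is at most $R^2$. Using $e^{\|x\|^2/2}=\mathbb Ee^{\langle G,x\rangle}$ and Hoeffding's lemma, the right side is at most
$$\mathbb E\exp(n\rho\theta^2\beta^2\|G\|^2)\le(1-4\theta^2\beta^2/w_j)^{-R^2/2}.$$
This tends to one as $\theta\to0$. ∎

Now suppose that $W$ and $W'$ have the same profile, with masses $w_j$ at distinct vectors $x_j$, and that $\Psi(W)\ne\Psi(W')$. Fix the groups and a clustering so that the fraction of nodes in group $j$ and cluster $c$ tends to $w_jx_j(c)$.

In the first model, assign to group $j$ the rows $a$ of $W$ with $W_a/\pi_a=x_j$, and use (12). In the second model, do the same with $W'$. By the law of large numbers, the confusion matrix of the fixed clustering converges in probability to $W$ in the first model and to $W'$ in the second.

By Lemma 10, the two laws of $A$ are within $1/5$ in total variation. So every test between them errs with probability at least $2/5$ under one of them. Apply this to the test that picks whichever of $\Psi(W)$ and $\Psi(W')$ is closer to the estimate. Under one model, the estimate errs by at least $c_0=|\Psi(W)-\Psi(W')|/3$ with probability at least $2/5-o(1)$. By averaging, this probability is at least $1/3$ for some fixed labeling that satisfies (A1) and (A2). ∎

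### B.3 Proofs of Corollary 6 and Proposition 7

*Proof of Corollary 6.* (a) Write $H$ for entropy. Then
$$H_{\rm col}=H\Big(\int x\,d\nu_W\Big),\qquad\mathrm{MI}=H_{\rm col}-\int H(x)\,d\nu_W.$$
So $\mathrm{MI}$, $2\,\mathrm{MI}-H_{\rm col}$ and $\mathrm{MI}/\sqrt{H_{\rm col}}$ are functions of the profile. They are continuous, the last because $\mathrm{MI}\le H_{\rm col}$.

The remaining quantity $H_{\rm row}$ is the same for all candidates, and it is bounded away from zero. Indeed, if $y$ is the indicator of community $a$, then $\sigma\sqrt{n\pi_a}\le\|My\|\le\kappa\pi_a\sqrt n$, so $\pi_a\ge\sigma^2/\kappa^2$.

By Theorem 5(i), maximizing the relevant estimated score has regret $o_P(1)$ among the outputs on $A'$. The scores are bounded, so Theorem 1(i) transfers the comparison in expectation to the whole graph.

(b) Index the communities by $1,\dots,r$. Let $\mathcal W_r\subset\mathcal W$ consist of the matrices whose first $r$ rows each sum to $1/r$. Define $\hat W_t$ by minimizing over the matrices in $\mathcal W_r$ with entries in $(rn)^{-1}\mathbb Z$.

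Each $W_t$ is within $o(1)$ of such a matrix $W_t'$, uniformly in $t$. By Appendix B.1 and uniform continuity, the moments of $\hat W_t$ and $W_t'$ differ by $o_P(1)$, uniformly in $t$. On the compact set $\mathcal W_r$, the moments determine the profile, and the profile determines the matrix up to row order. Compactness gives the first claim. The misclassification rate is continuous and does not depend on row order, so the second claim follows as in (a). ∎

*Proof of Proposition 7.* Use (12) with two groups of weights $0.4$ and $0.6$. The first contains community 1, and the second contains communities 2 and 3. Compare
$$\pi=(0.4,\,0.3,\,0.3)\qquad\text{and}\qquad\pi=(0.4,\,0.5,\,0.1).$$
For small $\theta$, Lemma 10 shows that the two laws of $A$ are within $1/5$ in total variation.

We use the following result of Bollobás, Janson and Riordan (2007, Theorems 3.1, 3.6 and 9.10). Consider a supercritical sparse random graph with finitely many types and a positive kernel. The fraction of the nodes of type $a$ in its largest component converges in probability to the survival probability of the associated branching process started from $a$. All other components have size $o_P(n)$.

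Apply this within each group. Under (12), every type has a Poisson(2) total number of offspring. So every survival probability equals the positive root $\zeta=0.7968\ldots$ of $\zeta=1-e^{-2\zeta}$. With high probability, the largest component of $A$ lies in the second group and the second largest lies in the first.

For $\mathscr A_1$, the two columns of the confusion matrix converge to
$$(0,\ \zeta\pi_2,\ \zeta\pi_3)\quad\text{and}\quad(\pi_1,\ (1-\zeta)\pi_2,\ (1-\zeta)\pi_3),$$
so its accuracy converges to $\pi_1+\zeta\pi_2$. For $\mathscr A_2$ they converge to $(\zeta\pi_1,0,0)$ and $((1-\zeta)\pi_1,\pi_2,\pi_3)$, so its accuracy converges to $\zeta\pi_1+\pi_2$.

The difference is $(1-\zeta)(\pi_1-\pi_2)$. It exceeds $0.02$ in the first model and is below $-0.02$ in the second. A rule choosing between the outputs is therefore a test between the two models, and it errs with probability at least $2/5$ under one of them. Averaging over the labels finishes the proof. ∎

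## References

- Abbe, E. and Sandon, C. (2015). Recovering communities in the general stochastic block model without knowing the parameters. arXiv:1506.03729.
- Akhiezer, N. I. (1965). *The Classical Moment Problem*. Oliver and Boyd.
- Ancell, E., Witten, D. and Kessler, D. (2025). Post-selection inference with a single realization of a network. arXiv:2508.11843.
- Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*.
- Bickel, P. J., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Annals of Statistics* 39.
- Bollobás, B., Janson, S. and Riordan, O. (2007). The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms* 31.
- Chakrabarty, S., Sengupta, S. and Chen, Y. (2025). Network cross-validation and model selection via subsampling. arXiv:2504.06903.
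- Chen, K. and Lei, J. (2018). Network cross-validation for determining the number of communities in network data. *JASA* 113.
- Dawid, A. P. and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28.
- Ding, J., Hua, Y., Slot, L. and Steurer, D. (2025). Low degree conjecture implies sharp computational thresholds in stochastic block model. arXiv:2502.15024.
- Fan, X., Yue, Y., Sarkar, P. and Wang, Y. X. R. (2019). A unified framework for tuning hyperparameters in clustering problems. arXiv:1910.08018.
- Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Levin, L. A. (1973). Universal sequential search problems. *Problems of Information Transmission* 9.
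- Li, T., Levina, E. and Zhu, J. (2020). Network cross-validation by edge sampling. *Biometrika* 107.
- Meilă, M. (2018). How to tell when a clustering is (approximately) correct using convex relaxations. *NeurIPS*.
- Steinhardt, J. and Liang, P. (2016). Unsupervised risk estimation using only conditional independence structure. *NeurIPS*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Yang, B., Chen, Y. and Yang, Y. (2025). Penalized network cross-validation for nested models by edge-sampling. arXiv:2506.14244.
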